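\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\rate}{\mathcal{R}}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\topk}{top}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{Minimax Surrogate Regret for Online Learning to Rank\\ with Feedback at the Top}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an online ranking game in which a learner scores $m$ documents, given as feature vectors in $\reals^d$, and observes the relevance of only the $k$ documents it places highest. Chaudhuri and Tewari proved $O(T^{2/3})$ regret in this game for the squared, KL and RankSVM surrogates. We determine the minimax regret of all three, up to factors independent of $T$, $d$, $m$ and $k$, and attain it with an efficient algorithm. For the squared and KL surrogates with $k<m$, the regret at long horizons is of order $\sqrt{d(m-k)T\log T}$, and the logarithm is necessary. The exponent $2/3$ is correct only in high dimension. For RankSVM with $k\ge2$, the regret is of order $\chi^{1/3}(m(m-k)T)^{2/3}+m^2\sqrt T$ in every dimension $d\ge2$. Here $\chi$ equals $0$, $\min\{m,(m-k)^2\}$ or $m$, according as the bound on the competing scores is below $1/2$, between $1/2$ and $1$, or above $1$. With top-1 feedback, RankSVM has linear regret once that bound exceeds $1/2$.
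\end{abstract}

\section{Introduction}
A ranking system is evaluated on the whole list that it returns for a query, but users rarely judge more than the first few entries. A system that learns while it is deployed must therefore choose between showing the list it believes to be best and moving up documents about which it wants to learn. How much this conflict costs depends on the loss used to evaluate the list.

\citet{ct16} modeled the problem as a game of $T$ rounds. In each round the learner receives $m$ feature vectors, outputs $m$ scores, and is told the relevance of the $k$ highest scoring documents. It is charged a surrogate loss on the full list, and it competes with the best bounded linear scoring function. They combined online gradient descent with uniformly random exploration and obtained $O(T^{2/3})$ regret for three convex surrogates: the \emph{pointwise} squared loss and a \emph{listwise} KL variant of ListNet \citep{cao07} with $k=1$, and the \emph{pairwise} RankSVM loss \citep{joachims02} with $k=2$. The journal version has the same rate \citep{ct17}. We know of no published improvement, and of no matching lower bound, for these surrogates. More is known when a fixed set of items is ranked under a discrete measure \citep{ct15,zt23}. There the exponents follow from the classification of finite partial monitoring games \citep{bartok14}. That theory, like its adversarial linear counterpart \citep{digennaro25}, concerns finitely many actions and does not cover real valued scores with changing features.

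This paper gives matching upper and lower bounds for the three surrogates. Write $h=m-k$ for the number of documents that go unobserved in a round. Our first result concerns a family of Bregman surrogates that contains the squared and KL losses. For all $d\ge2$, $1\le k\le m$ and $T\ge1$, their minimax regret is of order
\begin{equation}\label{eq:ratepsi}
\rate_\Psi=\sqrt{dhT\log\Big(1+\frac{(hT)^{1/3}}{d}\Big)}+md\log\Big(1+\frac{\sqrt T}{d}\Big).
\end{equation}
In fixed dimension this replaces $T^{2/3}$ by $\sqrt{T\log T}$.

Our second result concerns RankSVM, for which the answer depends on the bound $B$ on the competing scores. For all $d\ge2$, $2\le k\le m$, $T\ge 1$ and $B\notin\{1/2,1\}$, the minimax regret is of order
\begin{equation}\label{eq:ratesvm}
\rate_{svm}=\chi^{1/3}(mhT)^{2/3}+m^2\sqrt T,\qquad
\chi=\begin{cases}0,&B<1/2,\\ \min\{m,h^2\},&1/2\le B<1,\\ m,&B\ge1.\end{cases}
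\end{equation}
The quantity $\chi$ is the price of bringing a chosen pair of documents into view. We also show that for $B>1/2$ and $m\ge3$, no algorithm has sublinear RankSVM regret with top-1 feedback. \citet{ct16} had ruled out only unbiased gradient estimation in that case.

Several of our tools come from earlier work. The closest to our first result is regression with paid labels. \citet{chen21} make both the regret and the number of labels $\tilde O(\sqrt{dT})$ in a realizable model. They also note that uniform querying \citep{cls05} combined with the online Newton step \citep{hak07} gives such a tradeoff, which already suggests the exponent $1/2$ for the squared loss. Querying according to a quadratic form in the features goes back at least to \citet{cgo09}, and \citet{klk20} use curvature in stochastic partial monitoring. The second term of \eqref{eq:ratepsi} is $m$ times the familiar rate of fully supervised regression \citep{vovk01,aw01,mayo22}. Our lower bounds use the standard argument for costly observations \citep{cls06}, together with a shattered tree \citep{rs14} of the gapped kind studied by \citet{jpr25}. What we add are the exploration rules and hard instances that give the exact rates in the ranking game, where the price of a label is not fixed in advance but is determined by the scores and the loss.

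\section{Preliminaries}
A query is a matrix $X\in\reals^{m\times d}$ whose rows $x_1,\dots,x_m$ describe documents. Its relevance vector is $R\in\{0,\dots,n\}^m$, with $n\ge1$. A parameter $w\in\reals^d$ gives scores $Xw$. \citet{ct16} assume $\|x_i\|_2\le R_D$ and $\|w\|_2\le U$. After rescaling, we may take
\[
\|x_i\|_2\le1,\qquad\|w\|_2\le B:=UR_D .
\]
We write $\topk(s)$ for the set of $k$ documents with the largest scores in $s\in\reals^m$, with ties broken by any fixed rule. The indicator vector of a set $S$ is $\one_S$, and $y_+=\max(y,0)$, $\|v\|_A^2=v^\top Av$ and $[m]=\{1,\dots,m\}$. Logarithms are natural. The function
\[
\Lambda(N)=d\log(1+N/d)
\]
is increasing and satisfies $\Lambda(N)\le N$ and $\Lambda(1)\ge\log2$. In this notation, $\rate_\Psi=\sqrt{hT\Lambda((hT)^{1/3})}+m\Lambda(\sqrt T)$.

Let $\Psi:\reals\to\reals$ have a continuous, strictly positive second derivative. Its \emph{Bregman surrogate} is
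\[
\phi_\Psi(s,R)=\sum_{i=1}^m f(s_i,R_i),\qquad f(y,r)=\Psi(y)-\Psi(r)-\Psi'(r)(y-r).
\]
The choice $\Psi(y)=y^2$ gives the squared loss $\|s-R\|_2^2$. The choice $\Psi(y)=e^y$ gives the KL surrogate $\sum_i(e^{R_i}(R_i-s_i)-e^{R_i}+e^{s_i})$ of \citet{ct16}. We fix constants such that $0<\mu\le\Psi''(y)\le\beta$ and $|\Psi'(y)-\Psi'(r)|\le G$ for all $y,r\in[-B-1,B+n+1]$.

The RankSVM surrogate is
\[
\phi_{svm}(s,R)=\sum_{(i,j):\,R_i>R_j}(1+s_j-s_i)_+ .
\]
It is $m$-Lipschitz in each score, and it does not change when a constant is added to all scores.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors that depend only on $B$, $n$ and $\Psi$. \emph{These factors never depend on $T$, $d$, $m$ or $k$.}

\section{Problem Setting and Ranking Algorithm}
{\bf The game:} An oblivious adversary fixes a sequence $(X_t,R_t)_{t\le T}$. In round $t$ the learner sees $X_t$, plays any $\tilde s_t\in\reals^m$, and observes $R_{t,i}$ for $i\in\topk(\tilde s_t)$. The minimax regret of a surrogate $\phi$ is
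\[
V_T(\phi)=\inf_{\text{learners}}\ \sup_{(X_t,R_t)_{t\le T}}\Big(\E\sum_{t=1}^T\phi(\tilde s_t,R_t)-\min_{\|w\|_2\le B}\sum_{t=1}^T\phi(X_tw,R_t)\Big).
\]
Learners may randomize, and they know the parameters of the game.

{\bf Exploration by probes:} Each of our surrogates is a sum $\phi=\sum_P\phi_P$ of convex terms. The index $P$ runs over single documents for $\phi_\Psi$ and over unordered pairs for $\phi_{svm}$, and $\phi_P$ involves only the documents in $P$. A uniformly random list disturbs all of these terms. We instead choose one term and reveal it as cheaply as we can.

A \emph{probe} with success probability $\rho$ and price $c$ is a randomized rule that takes $s\in[-B,B]^m$ and an index $P$, outputs scores $\tilde s$, and declares success with probability exactly $\rho$. On success it must have $P\subseteq\topk(\tilde s)$. It must also satisfy
\[
\E\,\phi(\tilde s,R)\le\phi(s,R)+c+1/T\qquad\text{for every }R.
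\]
The slack $1/T$ pays for breaking ties.

In Alg.~\ref{alg}, $g_{t,P}$ is a subgradient of $w\mapsto\phi_P(X_tw,R_t)$ at $w_t$, chosen by a fixed rule. It can be computed from the relevance of the documents in $P$. The matrices $A_t$ and the probabilities $q_{t,P}$ are specified in Sec.~\ref{sec:upper}.

\begin{algorithm}[ht]
\caption{Ranking with Targeted Probes}\label{alg}
Set $w_1=0$. For $t=1,\dots,T$:
\begin{enumerate}
\item Receive $X_t$ and set $s_t=X_tw_t$ and $S_t=\topk(s_t)$. Call $P$ \emph{hidden} if $P\not\subseteq S_t$.
\item Form a positive definite matrix $A_t$, and probabilities $q_{t,P}$ for the hidden $P$ with sum at most $1/2$. Put $q_{t,0}=1-\sum_Pq_{t,P}$.
\item Take one of the following actions.
\begin{itemize}
\item With probability $q_{t,0}$, play $s_t$ and set $\tilde z_t=q_{t,0}^{-1}\sum_{P\subseteq S_t}g_{t,P}$.
\item With probability $q_{t,P}$, play the output of the probe on $(s_t,P)$. Set $\tilde z_t=g_{t,P}/(\rho q_{t,P})$ on success and $\tilde z_t=0$ otherwise.
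\end{itemize}
\item Let $w_{t+1}$ be the projection of $w_t-\eta A_t^{-1}\tilde z_t$ onto $\{\|w\|_2\le B\}$ in the norm $\|\cdot\|_{A_t}$.
\end{enumerate}
\end{algorithm}

Let $\E_t$ denote expectation given the rounds before $t$.

\begin{lemma}\label{lem:est}
Suppose that $q_{t,P}>0$ for each hidden $P$ with $g_{t,P}\ne0$. Then $\E_t\tilde z_t=\sum_Pg_{t,P}$. Moreover, with $0/0=0$,
\begin{align*}
\E_t\|\tilde z_t\|_{A_t^{-1}}^2&\le2\Big\|\sum_{P\subseteq S_t}g_{t,P}\Big\|_{A_t^{-1}}^2+\sum_{P\text{ hidden}}\frac{\|g_{t,P}\|_{A_t^{-1}}^2}{\rho q_{t,P}},\\
\E_t\phi(\tilde s_t,R_t)&\le\phi(s_t,R_t)+c\sum_{P\text{ hidden}}q_{t,P}+1/T.
\end{align*}
\end{lemma}

Full proofs of all statements are in the Supplementary section.

\section{Probes and Unbiased Estimators for the Surrogates}\label{sec:upper}
\subsection{Convex Surrogates}
{\bf Pointwise and Listwise Methods:} To probe document $i$ under $\phi_\Psi$, raise its score to $B+1$ and leave the others alone. This probe has $\rho=1$ and price $G(2B+1)$, which does not grow with $m$. We run Alg.~\ref{alg} with $\eta=1/\mu$, $\lambda=\rate_\Psi$ and
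\[
A_t=\lambda I+\sum_{t'\le t}X_{t'}^\top X_{t'},\qquad
\ell_{t,i}=\|x_{t,i}\|_{A_t^{-1}}^2,\qquad
q_{t,i}=\min\Big\{\sqrt{\ell_{t,i}},\frac1{2h}\Big\}\quad(i\notin S_t).
\]
The matrix $A_t$ includes the unobserved documents, because the curvature of $\phi_\Psi$ does not depend on the relevance. The square root balances the probing cost, of order $q_{t,i}$, against the variance $\ell_{t,i}/q_{t,i}$.

{\bf Pairwise Method:} Under $\phi_{svm}$, raising a pair to the top affects order $m$ terms. Cheaper probes exist when $B<1$. They start by rounding all scores to integers after a common random shift. This is a standard device in discrete convex analysis \citep[see][]{murota03}, and it preserves the expected loss. With constant probability, the rounded scores take a single value if $B<1/2$ and at most two values if $B<1$. The resulting ties let us choose which documents to leave out of the top $k$.

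\begin{lemma}\label{lem:probe}
Let $2\le k<m$. The surrogate $\phi_{svm}$ has probes with the following parameters.
\begin{enumerate}
\item[(a)] For every $B$: $\rho=1$ and $c=2(2B+1)m$.
\item[(b)] For $1/2\le B<1$: $\rho=2-2B$ and $c=6h^2$.
\item[(c)] For $B<1/2$: $\rho=1-2B$ and $c=0$.
\end{enumerate}
\end{lemma}

We use the cheapest available probe, so that $c\lesssim\chi$. We take $A_t=I$ and spread a total probability $\gamma$ evenly over the hidden pairs. The parameters are
\[
\gamma=\min\Big\{\frac12,\Big(\frac{mh}{c}\Big)^{2/3}T^{-1/3}\Big\},\qquad
W=2m^4+\frac{4m^2h^2}{\rho\gamma},\qquad\eta=\frac{B}{\sqrt{TW}},
\]
with $\gamma=1/2$ if $c=0$. If $h=0$, there is nothing to probe, and we take $W=2m^4$.

\subsection{Computational Complexity of Algorithm~\ref{alg}}
For $\phi_\Psi$, a round takes $O(md^2+d^3+m\log m)$ arithmetic operations and one minimization of a convex quadratic over a ball. For $\phi_{svm}$, the projection is a rescaling and each probe takes $O(m)$ operations. Accumulating the subgradient in score space before multiplying by $X_t^\top$ then gives $O(md+m\log m+k^2)$ operations per round.

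\subsection{Regret Bounds}
\begin{theorem}\label{thm:upper}
Let $B>0$ and $d,T\ge1$. On every sequence $(X_t,R_t)_{t\le T}$, the expected regret of Alg.~\ref{alg} is
\begin{enumerate}
\item[(a)] $\lesssim\rate_\Psi$ for every Bregman surrogate and $1\le k\le m$;
\item[(b)] $\lesssim\rate_{svm}$ for RankSVM and $2\le k\le m$.
\end{enumerate}
\end{theorem}

{\bf Discussion:} For fixed $d$, $m$ and $k<m$, part (a) grows as $\sqrt{dhT\log T}$. In every dimension it is at most of order $(hT)^{2/3}+m\sqrt T$. The dependence on the list length improves even where the exponent $2/3$ remains. When tuned in $m$, the analysis of \citet{ct16} gives $m^{5/3}T^{2/3}$, $mT^{2/3}$ and $m^2T^{2/3}$ for the squared, KL and RankSVM surrogates. For $T\ge m^2$, our bounds are at most of order $m^{2/3}T^{2/3}$, $m^{2/3}T^{2/3}$ and $m^{5/3}T^{2/3}$.

\section{Impossibility of Smaller Regret}
The lower bounds hold for all learners, including those whose scores are unbounded or are not linear in the features. They use only binary relevance.

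\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $T\ge1$.
\begin{enumerate}
\item[(a)] For every Bregman surrogate, $B>0$ and $1\le k\le m$, we have $V_T(\phi_\Psi)\asymp\rate_\Psi$.
\item[(b)] For every $B>0$ outside $\{1/2,1\}$ and $2\le k\le m$, we have $V_T(\phi_{svm})\asymp\rate_{svm}$. The same holds for $B=1$ if $m-k\ge\sqrt m$.
\end{enumerate}
\end{theorem}

{\bf Outline of the proof:} In both parts, a random sign is encoded in the relevance of documents that belong at the bottom of the list. The learner must either pay to see these documents or act without knowing the sign. For (a), we repeat this with a fresh sign in each of about $\Lambda((hT)^{1/3})$ blocks. A single parameter vector fits all the blocks, because each of its coordinates stores several signs at different scales. For (b), one sign suffices. We balance the hinge terms so that the expected loss is almost flat as a large group of documents slides between two score levels, and the sign decides which end is better. When $B>1$, there is room for a further group at the upper level, and this makes it expensive to demote any document outside the bottom group.

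The same instances show that RankSVM needs a second observed document.

\begin{theorem}\label{thm:one}
If $k=1$, $m\ge3$, $d\ge2$ and $B>1/2$, then $V_T(\phi_{svm})\asymp m^2T$.
\end{theorem}

We do not determine the RankSVM rate at $B=1/2$, or at $B=1$ when $m-k<\sqrt m$. Since $V_T$ is nondecreasing in $B$, the rate in those cases lies between the rates on either side. We have also not optimized the dependence of the constants on $B$ and $n$.

\section{Supplementary}

\subsection{Upper Bounds}

\begin{proof}[\bf Proof of Lemma~\ref{lem:est}]
The estimator equals $q_{t,0}^{-1}\sum_{P\subseteq S_t}g_{t,P}$ with probability $q_{t,0}\ge1/2$. For each hidden $P$, it equals $g_{t,P}/(\rho q_{t,P})$ with probability $\rho q_{t,P}$. Otherwise it is zero. Summing over these disjoint events gives the mean and the second moment. The loss bound follows from the definition of a probe, since $s_t\in[-B,B]^m$.
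\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:probe}]
For (a), raise both scores in $P$ to $B+1$. Each moves by at most $2B+1$, and the loss is $m$-Lipschitz in each score.

Put $\nu=2$ in case (b) and $\nu=1$ in case (c). Draw $\zeta$ uniformly from $[B,B+1)$ and let $r_i=\lfloor s_i+\zeta\rfloor$, so that $\E r_i=s_i+B$. The difference $r_j-r_i$ has mean $s_j-s_i$ and takes values in $\{\lfloor s_j-s_i\rfloor,\lfloor s_j-s_i\rfloor+1\}$. The map $y\mapsto(1+y)_+$ is affine between consecutive integers. Hence
\[
\E\,\phi_{svm}(r,R)=\phi_{svm}(s,R).
\]
Declare success if $\zeta<\nu-B$, which has probability $\nu-2B$. On failure, output $r$.

On success we have $0\le s_i+\zeta<\nu$, so $r\in\{0,\dots,\nu-1\}^m$. We choose a set $D\subseteq[m]\setminus P$ of size $h$, which is possible because $h\le m-2$. If $r$ has at least $h$ zeros outside $P$, let $D$ consist of such zeros. Otherwise, choose $D$ uniformly at random. Let $r'$ be $r$ with its entries in $D$ set to zero, and output
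\[
\tilde s=r'+\frac{1}{m^2T}\one_{[m]\setminus D}.
\]
Then $\topk(\tilde s)=[m]\setminus D\supseteq P$ and $\phi_{svm}(\tilde s,R)\le\phi_{svm}(r',R)+1/T$. If $D$ consists of zeros, then $r'=r$. This always happens when $\nu=1$, which proves (c).

It remains to treat a random $D$. On $[0,1]^m$, the function $\phi_{svm}(\cdot,R)$ is affine. Its gradient $g$ there satisfies $\sum_ig_i=0$ and $|g_i|\le m$. The set $Z=P\cup\{i:r_i=0\}$ has at most $h+1$ elements, and each $i\notin Z$ is moved from $1$ to $0$ with probability $h/(m-2)$. Since $m\ge3$,
\[
\E_D\,\phi_{svm}(r',R)-\phi_{svm}(r,R)=-\frac{h}{m-2}\sum_{i\notin Z}g_i=\frac{h}{m-2}\sum_{i\in Z}g_i\le\frac{h(h+1)m}{m-2}\le6h^2 .\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:upper}]
Let $w^*$ be a best parameter in hindsight. As in \citet{zinkevich03} and \citet{hak07}, the projection does not increase the $A_t$-distance to $w^*$. Expanding the square gives
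\begin{equation}\label{eq:step}
\inner{\tilde z_t,w_t-w^*}\le\frac{\|w_t-w^*\|_{A_t}^2-\|w_{t+1}-w^*\|_{A_t}^2}{2\eta}+\frac\eta2\|\tilde z_t\|_{A_t^{-1}}^2 .
\end{equation}

{\bf Bregman surrogates:} Here $g_{t,i}=(\Psi'(s_{t,i})-\Psi'(R_{t,i}))x_{t,i}$. Thus $\|g_{t,i}\|^2_{A_t^{-1}}\le G^2\ell_{t,i}$, and Lemma~\ref{lem:est} applies. By strong convexity,
\[
\phi_\Psi(s_t,R_t)-\phi_\Psi(X_tw^*,R_t)\le\inner{\E_t\tilde z_t,w_t-w^*}-\frac\mu2\|X_t(w_t-w^*)\|_2^2 .
\]
Insert \eqref{eq:step} with $\eta=1/\mu$. We have $\|v\|_{A_t}^2-\|X_tv\|_2^2=\|v\|_{A_{t-1}}^2$, where $A_0=\lambda I$. The distance terms therefore telescope to at most $\mu\lambda B^2/2$.

For hidden $i$ we have $\ell_{t,i}/q_{t,i}\le\sqrt{\ell_{t,i}}+2h\ell_{t,i}$. Lemma~\ref{lem:est} and Cauchy--Schwarz give
\[
\E_t\|\tilde z_t\|^2_{A_t^{-1}}\le2G^2k\sum_{i\in S_t}\ell_{t,i}+G^2\sum_{i\notin S_t}\big(\sqrt{\ell_{t,i}}+2h\ell_{t,i}\big).
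\]
After adding the cost of probing, the regret is at most
\begin{equation}\label{eq:master}
1+\frac{\mu\lambda B^2}{2}+\frac{G^2m}{\mu}\sum_{t}\sum_{i=1}^m\ell_{t,i}+\Big(\frac{G^2}{2\mu}+G(2B+1)\Big)\E\sum_t\sum_{i\notin S_t}\sqrt{\ell_{t,i}} .
\end{equation}

We bound the two sums by the usual determinant argument. Let $M_t\succeq0$ and $C_t=\lambda I+\sum_{t'\le t}M_{t'}$. Applying $1-y\le-\log y$ to the eigenvalues of $C_t^{-1/2}C_{t-1}C_t^{-1/2}$ gives $\tr(C_t^{-1}M_t)\le\log\det C_t-\log\det C_{t-1}$. Summing and using the AM--GM inequality yields
\[
\sum_t\tr(C_t^{-1}M_t)\le\Lambda\Big(\lambda^{-1}\sum_t\tr M_t\Big).
\]
The choice $M_t=X_t^\top X_t$ gives $\sum_t\sum_i\ell_{t,i}\le\Lambda(mT/\lambda)$. The choice $M_t=\sum_{i\notin S_t}x_{t,i}x_{t,i}^\top$ has $C_t\preceq A_t$, so it gives $\sum_t\sum_{i\notin S_t}\ell_{t,i}\le\Lambda(hT/\lambda)$ on every sample path. This last sum has $hT$ terms. By Cauchy--Schwarz, \eqref{eq:master} is therefore
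\[
\lesssim1+\lambda+m\Lambda(mT/\lambda)+\sqrt{hT\Lambda(hT/\lambda)} .
\]

For $N>0$ and $y=N/d$, the inequality $\log(1+y)\ge y/(1+y)$ implies
\begin{equation}\label{eq:fix}
\Lambda\big(N^2/\Lambda(N)\big)\le d\log(1+y(1+y))\le2\Lambda(N).
\end{equation}
Recall that $\lambda=\rate_\Psi\ge\log 2$. With $N=\sqrt T$, we have $mT/\lambda\le N^2/\Lambda(N)$. If $h\ge1$, then with $N=(hT)^{1/3}$ we have $hT/\lambda\le\sqrt{N^3/\Lambda(N)}\le N^2/\Lambda(N)$. Applying \eqref{eq:fix} to both proves (a).

{\bf RankSVM surrogate:} Each $g_{t,P}$ has norm at most $2$, and at most $mh$ pairs are hidden. Lemma~\ref{lem:est} gives $\E_t\|\tilde z_t\|_2^2\le W$. By convexity and \eqref{eq:step}, the scores $s_t$ have expected regret at most $B^2/(2\eta)+\eta TW/2=B\sqrt{TW}$. This settles the case $h=0$.

For $h\ge1$, probing adds at most $\gamma cT+1\le c^{1/3}(mhT)^{2/3}+1$. Also $1/\gamma\le2+(c/(mh))^{2/3}T^{1/3}$, so
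\[
TW\le(2+8/\rho)m^4T+(4/\rho)c^{2/3}(mhT)^{4/3}.
\]
Part (b) follows, because $c\lesssim\chi$ and $\rho\gtrsim1$.
\end{proof}

\subsection{Costly Observations}
In all the lower bounds, the adversary draws the whole sequence before play begins. The worst case regret of a learner is at least its average regret over this draw. We may also replace the best parameter in hindsight by any parameter of norm at most $B$ that depends on the draw.

For distributions $\D_+,\D_-$ on relevance vectors and a sign $\sigma$, write
\[
\Phi_\sigma(s)=\E_{R\sim\D_\sigma}\phi(s,R),\qquad\Delta_\sigma(s)=\Phi_\sigma(s)-\inf_{s'\in\reals^m}\Phi_\sigma(s').
\]

\begin{lemma}\label{lem:two}
Let $\sigma$ be a uniform sign. Consider $\tau$ rounds with features that do not depend on $\sigma$ and with relevance vectors drawn independently from $\D_\sigma$. Suppose that $\D_+$ and $\D_-$ have the same joint marginal on the documents outside a set $H$, and that their KL divergence in each direction is at most $\kappa$. Suppose also that $\Delta_++\Delta_-\ge2\Gamma>0$ everywhere. Let $0<\theta<1$, and assume one of the following:
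\begin{enumerate}
\item[(i)] $\kappa\tau\le2\theta^2$;
\item[(ii)] $\Delta_\pm(s)\ge c$ whenever $\topk(s)$ meets $H$, and $\kappa\tau\Gamma\le2c\theta^2$.
\end{enumerate}
Then every learner has $\E\sum_{t\le\tau}\Delta_\sigma(\tilde s_t)\ge(1-\theta)\tau\Gamma$.
\end{lemma}

\begin{proof}
Let $\mathbb P_\sigma$ be the law of the plays and observations. Let $M_\sigma$ be the expected number of rounds in which $\topk(\tilde s_t)$ meets $H$, and put $M=(M_++M_-)/2$. In all other rounds, the conditional law of the observation does not depend on $\sigma$. The chain rule and data processing give $\KL(\mathbb P_\sigma,\mathbb P_{-\sigma})\le\kappa M_\sigma$. By Pinsker's inequality, applied in the direction with the smaller $M_\sigma$, the total variation distance is at most $\sqrt{\kappa M/2}$.

If $\kappa M\le2\theta^2$, each round contributes at least
\[
\frac12\int\big(\Delta_+(\tilde s_t)+\Delta_-(\tilde s_t)\big)\,d(\mathbb P_+\wedge\mathbb P_-)\ge(1-\theta)\Gamma .
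\]
Under (i) this case always occurs, since $M\le\tau$. If (ii) holds and $\kappa M>2\theta^2$, the total is at least $cM\ge2c\theta^2/\kappa\ge\tau\Gamma$.
\end{proof}

\subsection{Lower Bound for Bregman Surrogates}
Put $v_0=\min(B,1)/8$. The next lemma stores many signs in one parameter vector.

\begin{lemma}\label{lem:tree}
Let $d\ge2$, $K\ge2$, $N\ge1$ and $0<\epsilon\le v_0/(2\sqrt N)$. Put $L=\lceil\Lambda(N)/(6\log K)\rceil$. Then $L\le N$. Moreover, for each $\sigma\in\{\pm1\}^L$ there are vectors $x^0,x^1,\dots,x^L$ of norm at most $1$ and $w_\sigma$ of norm at most $B$ such that
\[
\inner{w_\sigma,x^0}=2v_0,\qquad|\inner{w_\sigma,x^l}-v_0-\epsilon\sigma_l|\le\frac{\epsilon}{K-1}\quad(l\in[L]).
\]
The vector $x^0$ does not depend on $\sigma$, and $x^l$ depends only on $\sigma_1,\dots,\sigma_{l-1}$.
\end{lemma}

\begin{proof}
We have $L\le\lceil N/4\rceil\le N$. Let $d'=\min(d-1,\lfloor N\rfloor)$, and let $J\ge1$ be the largest integer with $d'K^{2(J-1)}\le N$.

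We first check that $d'J\ge L$. If $d'=\lfloor N\rfloor$, this follows from $L\le N$. Otherwise $d'=d-1\ge d/2$ and $1+N/d\le2K^{2J}\le K^{3J}$, so $\Lambda(N)\le6d'J\log K$.

Identify $[L]$ with the first $L$ pairs $(i,j)\in[d']\times[J]$ in lexicographic order, and set $\sigma_{i,j}=0$ for the unused pairs. Denote the standard basis of $\reals^d$ here by $e_0,\dots,e_{d-1}$, and define
\begin{align*}
w_\sigma&=\frac B2e_0+2\epsilon\sum_{i,j}\sigma_{i,j}K^{J-j}e_i,&x^0&=\frac{4v_0}{B}e_0,\\
x^{(i,j)}&=\frac{2(v_0-o_{i,j})}{B}e_0+\frac{K^{j-J}}{2}e_i,&o_{i,j}&=\epsilon\sum_{j'<j}\sigma_{i,j'}K^{j-j'}.
\end{align*}
Summing geometric series gives
\[
\|w_\sigma\|_2^2\le B^2/4+16\epsilon^2d'K^{2(J-1)}\le B^2/4+4v_0^2\le B^2
\]
and $|o_{i,j}|\le2\epsilon K^{J-1}\le v_0$. Each feature vector thus has at most two nonzero coordinates, both at most $1/2$ in absolute value. Finally,
\[
\inner{w_\sigma,x^{(i,j)}}=v_0+\epsilon\sigma_{i,j}+\epsilon\sum_{j'>j}\sigma_{i,j'}K^{j-j'},
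\]
and the last term has absolute value at most $\epsilon/(K-1)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}(a)]
The upper bound is Theorem~\ref{thm:upper}(a). For $v\in[0,1]$, put
\[
p(v)=\frac{\Psi'(v)-\Psi'(0)}{\Psi'(1)-\Psi'(0)} .
\]
We say that a Bernoulli$(p(v))$ label $Y$ has \emph{target} $v$. Since $\E\Psi'(Y)=\Psi'(v)$, we have $\E f(y,Y)-\E f(v,Y)=f(y,v)$. The function $f(\cdot,v)$ is convex, with minimum zero at $v$. Hence
\begin{equation}\label{eq:curv}
f(y,v)\ge\frac\mu2\min(|y-v|,1)^2\quad(y\in\reals),\qquad f(y,v)\le\frac\beta2(y-v)^2\quad(|y|\le B).
\end{equation}
On $[v_0/2,3v_0/2]$, the function $p$ is Lipschitz and bounded away from $0$ and $1$. The KL divergence of Bernoulli$(p_1)$ from Bernoulli$(p_2)$ is at most $(p_1-p_2)^2/(p_2(1-p_2))$. So for $\epsilon\le v_0/2$, labels with targets $v_0\pm\epsilon$ have divergence at most $\kappa=\kappa_0\epsilon^2$ in each direction, where $\kappa_0$ depends only on $B$ and $\Psi$. Fix $K=1+\sqrt{8\beta/\mu}$, and fix a constant $\epsilon_0>0$ with
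\[
\epsilon_0\le v_0/2,\qquad\kappa_0\epsilon_0^2\le1/2,\qquad16\kappa_0\epsilon_0^4\le v_0^2 .
\]

{\bf The adversary:} We will choose $N\in[1,T]$, $\epsilon\le\epsilon_0/\sqrt N$ and $H\subseteq[m]$. Take $L$ from Lemma~\ref{lem:tree}, draw $\sigma\in\{\pm1\}^L$ uniformly, and play $L$ blocks of $\tau=\lfloor T/L\rfloor\ge T/(2L)$ rounds. In each round of block $l$, the documents in $H$ have feature vector $x^l$ and share one fresh label with target $v_0+\epsilon\sigma_l$. The other documents have feature vector $x^0$ and independent labels with target $2v_0$. Leftover rounds have $X_t=0$ and $R_t=0$, and they contribute nonnegative regret.

Given the earlier signs and blocks, $\sigma_l$ is uniform and the features of block $l$ are fixed. Every real score is at distance at least $\epsilon$ from one of $v_0\pm\epsilon$. By \eqref{eq:curv}, we may take $\Gamma=\mu|H|\epsilon^2/4$ in Lemma~\ref{lem:two}. Suppose that (i) or (ii) holds with $\theta=1/2$. Then the learner's expected excess loss in each block is at least $\tau\Gamma/2$. The excess loss of $w_\sigma$ is at most $\tau|H|\beta\epsilon^2/(2(K-1)^2)=\tau\Gamma/4$. Therefore
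\begin{equation}\label{eq:blocks}
V_T(\phi_\Psi)\ge L\tau\Gamma/4\ge\mu|H|T\epsilon^2/32 .
\end{equation}

{\bf The second term of $\rate_\Psi$:} Take $H=[m]$, $N=\sqrt T$ and $\epsilon=\epsilon_0\sqrt{L/T}$. Since $L\le N$, we have $\epsilon\le\epsilon_0/\sqrt N$. Also $\kappa\tau\le\kappa_0\epsilon_0^2\le1/2$, so (i) holds. By \eqref{eq:blocks}, $V_T(\phi_\Psi)\gtrsim mL\gtrsim m\Lambda(\sqrt T)$.

{\bf The first term of $\rate_\Psi$:} This term vanishes if $h=0$. If $h>T^2$, it is at most $(hT)^{2/3}\le m$, so the previous bound covers it. Assume then that $1\le h\le T^2$. Take $|H|=h$, $N=(hT)^{1/3}\le T$ and $\epsilon=\epsilon_0(L/(hT))^{1/4}\le\epsilon_0/\sqrt N$.

Exactly $k$ documents lie outside $H$. If $\topk(s)$ contains some $i\in H$, then some $j\notin H$ has $s_j\le s_i$. The target of $j$ exceeds that of $i$ by at least $v_0/2$, so one of these two scores misses its target by at least $v_0/4$. Thus $\Delta_\pm(s)\ge c:=\mu v_0^2/32$. Moreover, $\kappa\tau\Gamma\le\kappa_0\mu\epsilon_0^4/4\le c/2$, so (ii) holds. By \eqref{eq:blocks},
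\[
V_T(\phi_\Psi)\gtrsim\sqrt{hTL}\gtrsim\sqrt{hT\Lambda((hT)^{1/3})}.
\]
Averaging the two lower bounds completes the proof.
\end{proof}

\subsection{Lower Bounds for RankSVM}
{\bf A family of instances:} Partition $[m]$ into groups $G_1,\dots,G_4$ whose sizes satisfy
\begin{equation}\label{eq:sizes}
0\le m_1\le m_2\le m_3,\qquad1\le m_4\le m_2 .
\end{equation}
Let $\alpha=1/30$ and $0<\epsilon\le\alpha/2$. For $\sigma=\pm1$, put
\[
\pi_4=\alpha+\sigma\epsilon,\qquad\pi_3=6\alpha,\qquad\pi_2=\pi_3+\alpha\frac{m_1+m_4}{m_3},\qquad\pi_1=\pi_2+\alpha .
\]
Under $\D_\sigma$, we have $R=\one_{G_a}$ with probability $\pi_a$. With the remaining probability, which is at least $5\alpha$, we have $R=0$. The two distributions agree outside $H=G_4$. Bounding KL divergence by chi-squared divergence, we may take
\[
\kappa=270\epsilon^2\ge(2\epsilon)^2\Big(\frac2\alpha+\frac1{5\alpha}\Big).
\]

For $a<b$, let $u_{ab}$ and $v_{ab}$ be the averages of $(1-s_i+s_j)_+$ and $(|s_i-s_j|-1)_+$, respectively, over $(i,j)\in G_a\times G_b$. Let $\bar s_a$ be the mean score in $G_a$. Then $u_{ab}\ge1-\bar s_a+\bar s_b$ and $v_{ab}\ge\bar s_a-\bar s_b-1$. It follows that
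\[
E_1=u_{12}+u_{23}+v_{13}-1,\qquad E_2=u_{23}+u_{34}+v_{24}-1,\qquad E_3=u_{13}+u_{34}+v_{14}-1
\]
are nonnegative. When $m_1=0$, all terms involving $G_1$, including $E_1$ and $E_3$, are omitted.

For $y\in[0,1]$, let $s^y$ give the scores $2,\,1+y,\,1,\,0$ to $G_1,\dots,G_4$. We identify score vectors that differ by a common shift. At $s^y$ we have $u_{12}=v_{24}=y$, $u_{23}=1-y$ and $v_{14}=1$. All the other $u_{ab}$ and $v_{ab}$ vanish there, and so do $E_1$, $E_2$ and $E_3$.

\begin{lemma}\label{lem:svm}
Put $\Gamma=\epsilon m_2m_4/2$ and
\[
F(s)=\frac\alpha2\Big[m_1m_2E_1+m_1m_3(u_{13}+v_{13})+m_3m_4(u_{34}+v_{34})+m_2m_4u_{24}\Big].
\]
For all $s\in\reals^m$,
\[
\Delta_+(s)\ge F(s)+2\Gamma v_{24},\qquad\Delta_-(s)\ge F(s)+2\Gamma u_{23},\qquad\Delta_+(s)+\Delta_-(s)\ge2\Gamma .
\]
Moreover, $\Delta_+(s^y)=2\Gamma y$ and $\Delta_-(s^y)=2\Gamma(1-y)$.
\end{lemma}

\begin{proof}
Pairs inside a group have no loss. For $i\in G_a$ and $j\in G_b$ with $a<b$, put $\delta=s_i-s_j$. The expected loss of this pair is
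\[
\pi_a(1-\delta)_++\pi_b(1+\delta)_+=2\pi_b+(\pi_a-\pi_b)(1-\delta)_++\pi_b(|\delta|-1)_+ .
\]
Up to a constant, $\Phi_\sigma$ is therefore $\sum_{a<b}m_am_b[(\pi_a-\pi_b)u_{ab}+\pi_bv_{ab}]$. Split off from it the quantity
\begin{equation}\label{eq:split}
\alpha m_1m_2E_1+\min(\alpha,\pi_4)m_2m_4E_2+\pi_4m_1m_4E_3 .
\end{equation}
By \eqref{eq:sizes} and $\alpha/2\le\pi_4\le3\alpha/2$, the remaining coefficients are as follows.
\[
\begin{array}{ll}
u_{12},\ v_{14}:&0\\
u_{23}:&(\alpha-\min(\alpha,\pi_4))m_2m_4,\text{ which is $2\Gamma$ if $\sigma=-1$ and $0$ otherwise}\\
v_{24}:&(\pi_4-\min(\alpha,\pi_4))m_2m_4,\text{ which is $2\Gamma$ if $\sigma=+1$ and $0$ otherwise}\\
u_{13}:&\alpha m_1(m_1+m_3+m_4)-\pi_4m_1m_4\ge\alpha m_1m_3/2\\
v_{13}:&6\alpha m_1m_3-\alpha m_1m_2\ge5\alpha m_1m_3\\
u_{34}:&\text{at least }(6\alpha-3\pi_4)m_3m_4\ge\alpha m_3m_4\\
v_{34}:&\pi_4m_3m_4\ge\alpha m_3m_4/2\\
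u_{24}:&(\pi_2-\pi_4)m_2m_4\ge\alpha m_2m_4\\
v_{12},\ v_{23},\ u_{14}:&\text{nonnegative}
\end{array}
\]
Thus $\Phi_\sigma$ is a constant plus a sum of nonnegative terms, namely \eqref{eq:split} and the terms just listed. At $s^y$, this sum equals $2\Gamma y$ if $\sigma=+1$ and $2\Gamma(1-y)$ if $\sigma=-1$. In either case it attains zero, so it equals $\Delta_\sigma$. This gives the formulas at $s^y$ and the first two inequalities. For the third, $2F\ge\alpha m_3m_4u_{34}\ge2\Gamma u_{34}$, and hence $\Delta_++\Delta_-\ge2\Gamma(1+E_2)\ge2\Gamma$.
\end{proof}

The next lemma bounds the price of observing $G_4$ from below.

\begin{lemma}\label{lem:price}
Suppose that $\topk(s)$ meets $G_4$.
\begin{enumerate}
\item[(a)] If $m_1=0$ and $2m_4\le h+1$, then $F(s)\ge\frac\alpha4\min(m_4^2,m_3)$.
\item[(b)] If $m_1\ge1$ and $m_4\le h$, then $F(s)\ge\frac\alpha2m_1$.
\end{enumerate}
\end{lemma}

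\begin{proof}
Fix $l\in G_4\cap\topk(s)$. At most $m_4-1$ of the $h$ unobserved documents lie in $G_4$. So at least $h-m_4+1$ documents outside $G_4$ have score at most $s_l$.

(a) There are at least $m_4$ such documents. Let $l'$ have the lowest score in $G_4$. If $s_{l'}\ge s_l-1/2$, then $(1-s_i+s_j)_+\ge1/2$ for each such document $i$ and each $j\in G_4$. Hence $m_2m_4u_{24}+m_3m_4u_{34}\ge m_4^2/2$. Otherwise, every $i\in G_3$ satisfies
\[
(1-s_i+s_l)_++(|s_i-s_{l'}|-1)_+\ge s_l-s_{l'}>1/2,
\]
so $m_3m_4(u_{34}+v_{34})\ge m_3/2$.

(b) Take $i\notin G_4$ with $s_i\le s_l$, and shift the scores so that $\bar s_3=0$. Then $m_4u_{34}\ge1+s_l$ and $u_{13}\ge1-\bar s_1$. There are three cases.
\begin{itemize}
\item If $i\in G_1$, then $m_1u_{13}\ge1-s_i$.
\item If $i\in G_3$, then $m_3v_{13}\ge\bar s_1-s_i-1$.
\item If $i\in G_2$, apply $(1-\delta)_+=1-\delta+(\delta-1)_+$ to the terms of $u_{12}$. This shows that $E_1$ is at least the average of $(s_j-s_{j'}-1)_+$ over $(j,j')\in G_1\times G_2$. Hence $m_2E_1\ge\bar s_1-s_i-1$.
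\end{itemize}
In each case, $m_2E_1+m_3(u_{13}+v_{13})\ge-s_i$. Since $m_3\ge m_1$, we obtain $F(s)\ge\frac\alpha2m_1(1+s_l-s_i)\ge\frac\alpha2m_1$.
\end{proof}

{\bf Features:} We use two planar designs. Each provides a number $\omega\in(0,1]$ that depends only on $B$. Each also provides parameters $w_+,w_-$ of norm at most $B$ whose score vectors are $s^{y_+},s^{y_-}$, with $y_--y_+=\omega$.

\emph{Design I, for $B>1/2$ and $m_1=0$.} Put $B'=\min(B,1)$, $\omega=B'-1/2$ and $w_-=(1/2,\sqrt{B'^2-1/4})$. Give $G_2,G_3,G_4$ the features $w_-/B'$, $(1,0)$, $(-1,0)$. The scores under $w_-$ are $B',1/2,-1/2$, so $y_-=\omega$. As the parameter moves along the segment from $w_-$ to $(1/2,0)$, the last two scores stay fixed and the first falls to $1/(4B')<1/2$. Let $w_+$ be the point at which it equals $1/2$. Then $y_+=0$.

\emph{Design II, for $B>1$.} Put $\omega=\min(1,\sqrt{B^2-1})$. Give $G_1,\dots,G_4$ the features $(1,0)$, $(1/2,1/2)$, $(0,0)$, $(-1,0)$. The parameters $w_\pm=(1,\mp\omega)$ have $y_\pm=(1\mp\omega)/2$.

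\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}(b)]
The upper bound is Theorem~\ref{thm:upper}(b).

{\bf The term $m^2\sqrt T$:} Split the documents into groups of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$, with features $(1,0)$ and $(-1,0)$. In each round, a fresh uniform sign $\xi_t$ selects one group to have relevance $1$, and the other group has relevance $0$. Whatever the learner plays, each pair across the groups has expected loss at least $1$. Let $B''=\min(B,1/2)$. Under the better of the parameters $(\pm B'',0)$, each such pair has total loss $T-2B''|\sum_t\xi_t|$. Khintchine's inequality, $\E|\sum_t\xi_t|\ge\sqrt{T/2}$, gives $V_T(\phi_{svm})\gtrsim m^2\sqrt T$. This is enough if $B<1/2$ or $h=0$.

{\bf The term $\chi^{1/3}(mhT)^{2/3}$:} Now let $B>1/2$ and $1\le h\le m-2$. Suppose that we have chosen a design and group sizes for which $F(s)\ge c$ whenever $\topk(s)$ meets $G_4$, where $0<c\le m_2m_4$. Set
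\[
\epsilon=\frac{\omega}{60}\Big(\frac{c}{m_2m_4T}\Big)^{1/3}\le\frac\alpha2,\qquad\theta=\frac\omega2 .
\]
Then $\kappa T\Gamma=135\epsilon^3m_2m_4T\le2c\theta^2$. By Lemmas~\ref{lem:two} and~\ref{lem:svm}, the learner's expected excess loss over $T$ rounds is at least $(1-\omega/2)T\Gamma$. The excess loss of $w_\sigma$, averaged over $\sigma$, is $T\Gamma(y_++1-y_-)=(1-\omega)T\Gamma$. Hence
\begin{equation}\label{eq:svmlow}
V_T(\phi_{svm})\ge\frac{\omega T\Gamma}{2}=\frac{\omega^2}{240}\,c^{1/3}(m_2m_4T)^{2/3}.
\end{equation}

For any $B>1/2$, use Design I with $m_1=0$, $m_4=\lceil h/4\rceil$, $m_2=\lfloor(m-m_4)/2\rfloor$ and $m_3=\lceil(m-m_4)/2\rceil$. Then $2m_4\le h+1\le m-1$, and so $m_2\ge\lfloor(m+1)/4\rfloor\ge\max(m_4,m/6)$. Lemma~\ref{lem:price}(a) allows $c=\frac\alpha4\min(m_4^2,m_3)\le m_2m_4$. By \eqref{eq:svmlow},
\[
V_T(\phi_{svm})\gtrsim\min(m,h^2)^{1/3}(mhT)^{2/3}.
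\]
This covers $1/2<B<1$, and it covers $B=1$ with $h\ge\sqrt m$. It also covers $B>1$ with $m=3$, where $m$ and $\min(m,h^2)$ differ by a factor of $3$.

For $B>1$ and $m\ge4$, use Design II. Take $m_4=\min(h,\lfloor m/4\rfloor)\ge h/7$, and divide the other documents as evenly as possible, with $m_1\le m_2\le m_3$. Then $m_1\ge\lfloor m/4\rfloor\ge\max(m_4,m/7)$. Lemma~\ref{lem:price}(b) allows $c=\alpha m_1/2\le m_2m_4$, and \eqref{eq:svmlow} gives $V_T(\phi_{svm})\gtrsim m^{1/3}(mhT)^{2/3}$.

In each case, averaging with the bound $m^2\sqrt T$ completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:one}]
Playing zero loses at most $m^2$ per round, which gives the upper bound. For the lower bound, we construct two distributions that the feedback cannot distinguish, as in \citet{ps01} and \citet{ct16}.

Use Design I with $m_1=0$, $m_2=m_4=\lfloor m/3\rfloor$, $m_3=m-2m_2$ and $\epsilon=\alpha/2$. Obtain $\D'$ from $\D_+$ by removing mass $2\epsilon$ from each of $\one_{G_2}$ and $\one_{G_4}$, and adding mass $2\epsilon$ to each of $\one_{G_2\cup G_4}$ and $0$. No document's marginal changes. With top-1 feedback, the learner's plays therefore have the same law under independent draws from $\D_+$ as under independent draws from $\D'$.

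Let $\Phi'$ be the expected loss under $\D'$. Only the pairs in $G_2\times G_4$ are affected by the change, and
\[
\Phi'=\Phi_+-2\epsilon m_2m_4(2+v_{24})=\Phi_+-4\Gamma(2+v_{24}).
\]
Up to a constant, $(\Phi_++\Phi')/2$ equals $\Delta_+-2\Gamma v_{24}$. By Lemma~\ref{lem:svm}, this function is minimized at $s^0$.

Let the adversary choose between $\D_+$ and $\D'$ by one fair coin toss. The learner's expected loss per round is then at least $(\Phi_+(s^0)+\Phi'(s^0))/2$. The comparator can play $s^0$ under $\D_+$ and $s^\omega$ under $\D'$. Since $\Phi'(s^\omega)=\Phi'(s^0)-2\Gamma\omega$, we conclude that $V_T(\phi_{svm})\ge\omega\Gamma T\gtrsim m^2T$.
\end{proof}

\end{document}
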